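# Minimax Replacement of Human Decision Makers under Recording Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which human decision makers an algorithm can replace when its records may be corrupted after deployment. Each type of case has a risk and a set of possible distributions for its record. Given the type, the record is independent of the outcome. When these sets are two-alternating, as when each record moves by at most a given distance, a single score has the following property. If a benchmark that knows the deployment distribution can match a human's two error rates under every plausible distribution, then so can the rule that flags the highest-scoring cases as often as the human does. This rule uses no deployment labels, and a least favorable distribution need not exist. On finite record spaces, the two-alternating condition cannot be weakened. In smooth single-index models, the margin needed for replacement falls from order $\rho$ for fixed thresholds to $\rho^2$ under a pointwise budget $\rho$, and from $\sqrt\varepsilon$ to $\varepsilon$ under an average budget $\varepsilon$. For binary decisions, labels remain unnecessary under any convex and compact set of environments, even when the human is affected by the shift, provided that some of the human's decisions are observed. We characterize the finite decision problems with unrestricted action costs that share this property.

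*Keywords:* Neyman–Pearson lemma, ROC curve, human-algorithm comparison, distribution shift, measurement error, capacities.
*JEL Classification:* C12, C14, C44

## 1 Introduction

An algorithm that outperforms a doctor on past cases may stop doing so when a hospital changes how it keeps its records. The outcomes that would reveal the problem often arrive late or never. This paper asks which doctors can be replaced safely in that situation by any algorithm, and which algorithm should be used.

We build on Wang (2026), who extends the replacement rule of Feng et al. (2025) to distribution shift. An algorithm dominates a doctor if its false positive rate (FPR) is no higher and its true positive rate (TPR) no lower. Wang fixes a score and a threshold before deployment and requires dominance throughout a Wasserstein ball. This protection is expensive. For logistic scores, the rates worsen by order $\rho$ if each record can move a distance $\rho$, and by order $\sqrt\varepsilon$ if records can move by $\varepsilon$ on average. Wang compares the rule with an infeasible benchmark that knows the deployment distribution. It is left open how much of the cost is caused by the shift and how much by the choice of rule.

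We answer this question for recording errors, the motivating example of that paper. A faulty instrument may distort different records in different ways, but its errors depend on what it measures and carry no further information about who is sick. We describe each patient by a risk and by a set of possible distributions for the record. Our benchmark knows the deployment distribution and may use any rule. A doctor whom it fails to dominate under some plausible distribution cannot be replaced safely by any method.

Our main result is that, when the sets are two-alternating, every other doctor can be replaced, and one score serves for all of them. The hospital ranks cases by this score and flags the same share as the doctor did. We call this a quota rule. It needs no deployment labels and no costs for the two errors. On finite record spaces we also prove a converse: any set that is not two-alternating occurs in a model in which no such score exists.

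Under a pointwise budget, the score solves a least-squares problem, and it can be learned consistently for every training distribution on $\mathbb R^d$. In smooth single-index models we obtain the exact leading term of the margin needed for replacement. Its order is $\rho^2$ under a pointwise budget and $\varepsilon$ under an average budget, in each case the square of the order for a fixed threshold.

We then allow any convex and compact set of environments, including Wang's Wasserstein ball. The environment may drift, and the doctor's error rates may change with it. A single score may no longer suffice, but labels are still unnecessary. Whenever the benchmark dominates the doctor throughout the set, a procedure that observes $m$ of the doctor's decisions on average does so up to an error of $3/\sqrt m$. This order cannot be improved in general, even with labels. Finally, we identify the finite decision problems with unrestricted action costs in which labels are unnecessary.

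The closest earlier result is the Neyman–Pearson lemma for capacities of Huber and Strassen (1973). In our terms, they consider two types, with risks zero and one. They construct nested minimax tests, by a lattice argument that we adapt, and a pair of distributions that is least favorable at every level. With intermediate risks, no distribution need be least favorable at every level, and fixed tests fall short of the benchmark. We show that a quota closes this gap exactly.

Work on adversarial classification lets the perturbation depend on the label (Bhagoji et al., 2019; Pydi and Jog, 2021; Bungert et al., 2023; Frank and Niles-Weed, 2024). At a single cost ratio, our pointwise problem is an instance of theirs with reweighted classes. Minimax theorems at a given cost ratio are also known for transport budgets (Xie et al., 2021; García Trillos et al., 2023). We use such results one cost ratio at a time and obtain a guarantee for all ratios together. Comparing an algorithm with a human at the human's own positive rate is familiar from Kleinberg et al. (2018).

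Our sequential procedure is an approachability strategy (Blackwell, 1956; Abernethy et al., 2011). It uses online gradient descent (Zinkevich, 2003) and random queries (Cesa-Bianchi et al., 2005). Partial monitoring generally shrinks what can be approached (Perchet, 2011), and our point is that hiding the labels does not do so for binary dominance. This is consistent with impossibility results for adaptation without labels (Ben-David et al., 2010; Han et al., 2026; Jhawar and Wang, 2026), because we neither identify the deployment error rates nor find the best rule for the realized distribution.

Section 2 describes the model, Section 3 gives the main results, and Section 4 treats general sets of environments. Section 5 concludes. All proofs are in Appendix A.

## 2 The replacement decision under recording errors

### 2.1 Setup

A case has a record $X$ in a Polish space $\mathcal X$ and a label $Y\in\{0,1\}$, equal to one for a sick patient. A rule is a Borel function $\varphi:\mathcal X\to[0,1]$ that gives the probability of flagging the case. Under a distribution $Q$ with prevalence $p\in(0,1)$, its rates are

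$$\mathrm{TPR}_Q(\varphi)=\frac{\mathbb E_Q[Y\varphi(X)]}{p},\qquad \mathrm{FPR}_Q(\varphi)=\frac{\mathbb E_Q[(1-Y)\varphi(X)]}{1-p}.$$

A doctor has FPR $\alpha$ and TPR $\beta$. Until Section 4 we assume, as Wang (2026) does, that the shift leaves these unchanged. The rule *dominates* the doctor under $Q$ if $\mathrm{FPR}_Q(\varphi)\le\alpha$ and $\mathrm{TPR}_Q(\varphi)\ge\beta$.

### 2.2 Recording models

A *type* is a pair $(\eta,\mathcal P)$. The risk $\eta\in[0,1]$ is the probability of being sick. The *error set* $\mathcal P$ is a nonempty, convex and weakly compact set of distributions on $\mathcal X$. Error sets carry the Hausdorff topology. A *recording model* is a distribution $\mu$ of types, with prevalence $p=\mathbb E\eta$.

**Definition 1 (Plausible deployment distributions).** *The set $\mathcal Q(\mu)$ contains the distributions of $(X,Y)$ obtained as follows. Draw $(\eta,\mathcal P,K)$ from any distribution under which $(\eta,\mathcal P)\sim\mu$ and $K\in\mathcal P$ almost surely. Given these, draw $X\sim K$ and $Y\sim\mathrm{Bernoulli}(\eta)$ independently.*

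Write $K\varphi=\int\varphi\,dK$, and let $\nu(A)=\sup_{K\in\mathcal P}K(A)$.

**Definition 2 (Two-alternating error set).** *An error set is two-alternating if, for all Borel sets $A,A'$ and all continuous rules $\varphi$,*

$$\nu(A\cup A')+\nu(A\cap A')\le\nu(A)+\nu(A'),\qquad \max_{K\in\mathcal P}K\varphi=\int_0^1\nu(\varphi>t)\,dt. \tag{2.1}$$

These properties hold for the sets studied by Huber and Strassen (1973). On a compact record space, those include contamination and total variation neighborhoods of a known noise distribution. Both properties are immediate when $\mathcal P$ consists of all distributions on a compact set $B$, since then $\nu(A)=\mathbb I(A\cap B\ne\emptyset)$. We call a model *pointwise* if all its error sets have this form.

Our main example has a correct record $X^\circ\in\mathbb R^d$, risk $\eta=\eta(X^\circ)=\mathbb P(Y=1\mid X^\circ)$, and $B$ equal to the closed ball of radius $\rho$ around $X^\circ$. We write $\mathcal Q^{\rm pt}_\rho$ for the resulting set. It consists of the distributions of $(X,Y)$ with $\|X-X^\circ\|\le\rho$ and

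$$\mathbb P(Y=1\mid X^\circ,X)=\eta(X^\circ). \tag{2.2}$$

Condition (2.2) is known as nondifferential measurement error (Carroll et al., 2006). Errors that depend on the label, as in Wang's pointwise budget, are covered by taking $\eta=Y$.

### 2.3 The benchmark and quota rules

Among rules that flag a share $k\in[0,1]$ of cases, the largest mass of true positives under $Q$ and its worst case are

$$L_Q(k)=\max\{\mathbb E_Q[Y\varphi(X)]:\mathbb E_Q\varphi(X)=k\},\qquad L^*(k)=\inf_{Q\in\mathcal Q(\mu)}L_Q(k).$$

The maximum exists by the Neyman–Pearson lemma. The doctor flags the share $k_H=p\beta+(1-p)\alpha$.

**Lemma 1 (Dominance at equal positive rates).** *A rule with $\mathbb E_Q\varphi(X)=k_H$ dominates the doctor under $Q$ if and only if $\mathbb E_Q[Y\varphi(X)]\ge p\beta$. Some rule dominates the doctor under $Q$ if and only if $L_Q(k_H)\ge p\beta$.*

The benchmark therefore dominates the doctor under every plausible distribution exactly when $p\beta\le L^*(k_H)$.

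**Definition 3 (Quota rule).** *For a Borel score $s:\mathcal X\to[0,1]$, the quota rule is*

$$\varphi_Q^{s,k}=\mathbb I(s>c)+\theta\,\mathbb I(s=c),$$

*where $c,\theta\in[0,1]$ are chosen so that the rule flags a share $k$ under $Q$.*

The rule is unique up to $Q$-null sets. It depends on $Q$ only through the distribution of the scalar $s(X)$.

**Example 1 (A quota can beat every fixed rule).** Three types are equally likely. The first has risk $1$ and record $1$, and the third has risk $0$ and record $0$. The second has risk $1/2$ and is recorded as $1$ with an unknown probability $t$, and as $0$ otherwise. The risks given the two records are

$$\frac{2+t}{2(1+t)}\ge\frac34\qquad\text{and}\qquad\frac{1-t}{2(2-t)}\le\frac14.$$

Flag half of the cases, starting with record $1$. Either all flagged cases have record $1$ or all unflagged cases have record $0$. In both situations the TPR is at least $3/4$ and the FPR at most $1/4$.

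For a fixed rule, the worst-case TPR minus the worst-case FPR is $\frac23\{\varphi(1)-\varphi(0)\}-\frac13|\varphi(1)-\varphi(0)|\le\frac13$. No fixed rule therefore dominates a doctor with rates $(1/4,3/4)$ for all $t$. Moreover, $L_Q(1/3)$ is minimized only at $t=1$ and $L_Q(2/3)$ only at $t=0$. No distribution is least favorable at both levels.

## 3 One score for all doctors

### 3.1 A Neyman–Pearson lemma for recording errors

Suppose for a moment that flagging a case yields $Y-c$. The worst-case loss from flagging the records in a Borel set $A$, relative to knowing the types, is measured by

$$\ell_c(A)=\mathbb E\big[(c-\eta)_+\,\nu(A)+(\eta-c)_+\,\nu(\mathcal X\setminus A)\big]. \tag{3.1}$$

Put $\ell^*(c)=\inf_A\ell_c(A)$ and $V(c)=\mathbb E(\eta-c)_+-\ell^*(c)$. We call $s$ a *robust score* if both $\{s>c\}$ and $\{s\ge c\}$ minimize $\ell_c$ for every $c\in[0,1]$.

**Theorem 1 (One score attains the benchmark's worst case at every level).** *Suppose that the error set is two-alternating for $\mu$-almost every type. Then a robust score exists. For every robust score $s$ and every $k\in[0,1]$,*

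$$\min_{Q\in\mathcal Q(\mu)}\mathbb E_Q\big[Y\varphi_Q^{s,k}(X)\big]=L^*(k)=\min_{c\in[0,1]}\{ck+V(c)\}. \tag{3.2}$$

The theorem needs no density, smoothness or complexity condition. With Lemma 1, it settles the replacement problem in these models.

**Corollary 1 (The replaceable doctors).** *Under the conditions of Theorem 1, fix a robust score $s$. For every doctor, the following are equivalent:*

*(i) under each $Q\in\mathcal Q(\mu)$, some rule, which may depend on $Q$, dominates the doctor;*

*(ii) $p\beta\le L^*(k_H)$;*

*(iii) under each $Q\in\mathcal Q(\mu)$, the quota rule with score $s$ and share $k_H$ dominates the doctor.*

The reason is as follows. The shift determines the cutoff $c$ at which the quota is filled. Whatever this cutoff is, the resulting rule is minimax for the payoff $Y-c$, so it earns at least as much as the doctor under that payoff. Because the two flag equally often, the term in $c$ cancels. The algorithm thus has at least as many true positives, and hence no more false positives.

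By (3.2), the quota rule guarantees an FPR of at most $\{k-L^*(k)\}/(1-p)$ and a TPR of at least $L^*(k)/p$. If the doctor's rates are uncertain, the posterior test of Feng et al. (2025) can be applied to this curve. Since the quota rules are nested, the same ranking also serves a doctor who assigns ordered grades, provided that (ii) holds at each grade boundary.

**Theorem 2 (The two-alternating condition cannot be weakened).** *Let $\mathcal X$ be finite, and let $\mathcal P$ be an error set that is not two-alternating. There is a recording model with finitely many types, on $\mathcal X$ and two further records, in which one type has error set $\mathcal P$, all other types are recorded without error, and no score satisfies the first equality in (3.2) for every $k$.*

### 3.2 Computation and estimation under a pointwise budget

In a pointwise model, write $\overline s=\sup_Bs$ and $\underline s=\inf_Bs$.

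**Proposition 1 (Least-squares form of the score).** *In a pointwise model, $s$ is a robust score if and only if it minimizes*

$$\mathbb E\big[(\overline s-\eta)_+^2+(\eta-\underline s)_+^2\big]. \tag{3.3}$$

*For such a score, with $s^+=\max\{\overline s,\eta\}$ and $s^-=\min\{\underline s,\eta\}$,*

$$V(c)=\mathbb E\big[(s^+-c)_++(s^--c)_+-(\eta-c)_+\big]. \tag{3.4}$$

*With finitely many types $(\eta_i,B_i)$ of masses $\mu_i$, minimize*

$$\sum_i\mu_i\{(s_i^+-\eta_i)^2+(s_i^--\eta_i)^2\}\quad\text{subject to } s_i^-\le s_j^+\text{ whenever }B_i\cap B_j\ne\emptyset. \tag{3.5}$$

*Then $s(x)=\max\{s_i^-:x\in B_i\}$, with $\max\emptyset=0$, is a robust score.*

Problem (3.5) is an isotonic regression. One quadratic program therefore gives the score and the whole curve $L^*$.

**Example 2 (Ranking by risk is not always optimal).** Three types have masses $1/4,1/2,1/4$, risks $1,0,1/2$, and correct records $x_1,x_2,x_3$. The only possible error is that the second type is recorded as $x_1$. At $k=1/4$, ranking by the risk of the correct record guarantees a true positive mass of $1/12$. Problem (3.5) gives $s(x_1)=1/3$, $s(x_2)=0$ and $s(x_3)=1/2$, which guarantees $1/8$.

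To estimate the score for $\mathcal Q^{\rm pt}_\rho$, take $n$ independent draws of $(X^\circ,Y)$ and divide $\mathbb R^d$ into cubes of side $\delta_n$. Treat each occupied cube as a type. Its mass and risk are its sample frequency and sample prevalence, and its set $B$ is its closed $\rho$-neighborhood. Let $\widehat s_n$ be the score given by (3.5).

**Theorem 3 (Consistency for every training distribution).** *If $\delta_n\to0$ and $n\delta_n^d\to\infty$, then, for every distribution of $(X^\circ,Y)$ and every fixed $\rho\ge0$,*

$$\sup_{k\in[0,1]}\ \sup_{Q\in\mathcal Q_\rho^{\rm pt}}\Big\{L^*(k)-\mathbb E_Q\big[Y\varphi_Q^{\widehat s_n,k}(X)\big]\Big\}\to_p0 .$$

### 3.3 The price of recording errors

Let $\mathcal Q^{\rm av}_\varepsilon$ contain the distributions that satisfy (2.2) and $\mathbb E\|X-X^\circ\|\le\varepsilon$. In this subsection, $Q$ ranges over either this set or $\mathcal Q^{\rm pt}_\rho$. Write $L_0$ for $L_Q$ under the training distribution.

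Consider a doctor with positive rate $k$ and true positive mass $L_0(k)-\gamma$. We ask how large the margin $\gamma$ must be for replacement to be safe. The margins needed by the benchmark and by the quota rule that simply ranks cases by $\eta(X)$ are

$$\Gamma^*=L_0(k)-\inf_QL_Q(k),\qquad \Gamma^{\rm quota}=L_0(k)-\inf_Q\mathbb E_Q\big[Y\varphi_Q^{\eta,k}(X)\big].$$

**Assumption 1 (Single index).** *The record $X^\circ$ has a continuous positive density $f$, and $\eta(x)=F(w^\top x)$ with $\|w\|=1$. The derivative $F'$ is positive, bounded and uniformly continuous. The density $h$ of $Z=w^\top X^\circ$, obtained by integrating $f$ over hyperplanes, is bounded and continuous.*

Under this assumption, the margin needed by the best fixed threshold is

$$\Gamma^{\rm fix}=\inf_a\max\Big\{L_0(k)-\inf_Q\mathbb E_Q[Y\,\mathbb I(w^\top X>a)],\ \sup_Q\mathbb E_Q[(1-Y)\,\mathbb I(w^\top X>a)]-k+L_0(k)\Big\}.$$

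**Theorem 4 (A quota squares the order of the margin).**

*(i) If $\eta$ is Lipschitz with constant $\Lambda$, then $\Gamma^{\rm quota}\le\Lambda\varepsilon$ under the average budget, for every $k$. If $\eta(X^\circ)$ also has a density bounded by $M$, then $\Gamma^{\rm quota}\le M\Lambda^2\rho^2$ under the pointwise budget.*

*(ii) Suppose Assumption 1 holds. Fix $k\in(0,1)$, define $b$ by $\mathbb P(Z>b)=k$, and let $c=F(b)$. Under the average budget, as $\varepsilon\downarrow0$,*

$$\Gamma^{\rm quota}\sim\Gamma^*\sim\varepsilon\sup_{z\ne b}\frac{F(z)-F(b)}{z-b},\qquad \Gamma^{\rm fix}\sim2c(1-c)\sqrt{2h(b)\varepsilon}.$$

*Under the pointwise budget, as $\rho\downarrow0$,*

$$\Gamma^{\rm quota}\sim\Gamma^*\sim h(b)F'(b)\rho^2,\qquad \Gamma^{\rm fix}\sim2c(1-c)h(b)\rho .$$

In part (ii), one rule attains the optimal constant under both budgets, without knowing the kind or size of the budget.

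For illustration, take a standard normal index and $F(z)=\{1+\exp(1.5-1.18z)\}^{-1}$, which is close to the training distribution in Wang's simulations. Table 1 gives the budgets at which the leading terms equal $\gamma=0.02$, for $b=0.6$.

*Table 1: Largest tolerable budgets implied by the leading terms.*

| Budget | Fixed threshold | Quota rule |
|---|---|---|
| Average, $\varepsilon$ | 0.003 | 0.07 |
| Pointwise, $\rho$ | 0.14 | 0.49 |

*Notes:* The entries are approximations from Theorem 4(ii). Part (i) guarantees dominance for $\varepsilon\le0.067$ without approximation. Both parts require (2.2), which the label-dependent shift in Wang's simulations does not satisfy.

## 4 An extension to general sets of environments

### 4.1 Binary decisions

We now drop the recording model and the assumption that the doctor is unaffected. An *environment* is a distribution $Q$ of $(X,Y,D)$, where $D\in\{0,1\}$ is the decision that the doctor would make. A rule dominates the doctor under $Q$ if

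$$\mathbb E_Q[Y\{D-\varphi(X)\}]\le0,\qquad \mathbb E_Q[(1-Y)\{\varphi(X)-D\}]\le0 .$$

Let $\mathcal Q$ be a nonempty, convex and weakly compact set of environments. One example lets the distribution of $(X,Y)$ range over a Wasserstein ball in $\mathbb R^d$ and fixes that of $(Y,D)$.

Cases $t=1,\dots,T$ arrive in sequence. Given the past, $(X_t,Y_t,D_t)$ has a distribution in $\mathcal Q$ that may depend on the past in any way. A procedure sees $X_t$ and chooses $A_t\in\{0,1\}$. It may then *consult* the doctor, which reveals $D_t$. Its excess errors per case are

$$\Delta_T=\frac1T\max\Big\{\sum_tY_t(D_t-A_t),\ \sum_t(1-Y_t)(A_t-D_t)\Big\}.$$

**Theorem 5 (Labels are not needed for binary decisions).**

*(i) Suppose that under each $Q\in\mathcal Q$ some rule dominates the doctor. For $1\le m\le T$, there is a procedure that sees no labels, consults the doctor $m$ times on average, and satisfies*

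$$\mathbb E(\Delta_T)_+\le3/\sqrt m$$

*for every such sequence of cases. If $Q(D=1)$ is constant on $\mathcal Q$, the bound $3/\sqrt T$ holds without consultations.*

*(ii) Otherwise, there are $\delta>0$ and $Q\in\mathcal Q$ such that, for independent cases from $Q$, every procedure has $\mathbb E\Delta_T\ge\delta$ for all $T$. This holds even if the procedure knows $Q$ and sees all past labels.*

*(iii) There is a set $\mathcal Q$ satisfying the hypothesis of (i) for which every procedure with at most $m\ge1$ expected consultations has worst-case $\mathbb E\Delta_T\ge1/(32\sqrt m)-1/(4\sqrt T)$. This holds even if the procedure sees all past labels.*

The procedure keeps a cutoff $c_t$ and uses a nearly minimax rule for the payoff $Y-c_t$, measured relative to the doctor. It raises the cutoff when it flags more than the doctor and lowers it when it flags less. In the setting of Corollary 1, that rule can be taken to be $\mathbb I(s>c_t)$. The procedure then implements the quota one case at a time.

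### 4.2 More than two actions or labels

Let actions and labels range over finite sets $\mathcal A$ and $\mathcal Y$, and let $\mathcal U$ be a nonempty family of benefit functions $u(a,y)$. A rule draws an action $A$ given $X$. It dominates the doctor if its expected benefit net of cost is at least the doctor's, for every $u\in\mathcal U$ and every cost function on $\mathcal A$. Equivalently, $A$ and $D$ have the same distribution and $\mathbb Eu(A,Y)\ge\mathbb Eu(D,Y)$ for all $u\in\mathcal U$.

Consider a finite record space and a convex compact set of environments, each of which admits a dominating rule. We say that *labels are dispensable* for $\mathcal U$ if, in every such case, dominating rules can be chosen to depend only on the distribution of $(X,D)$. Let $u^\circ$ be the matrix $u$ after its rows and columns are centered to have mean zero.

**Theorem 6 (When labels are dispensable).** *Labels are dispensable for $\mathcal U$ if and only if the matrices $u^\circ$, $u\in\mathcal U$, are nonnegative multiples of a single matrix.*

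With two actions and two labels, the centered matrices form a line. All planners who prefer correct decisions then satisfy the condition. It fails for three ordered grades when planners disagree about the relative benefit of the two steps. The conclusion for graded decisions in Section 3.1 therefore depends on the structure of recording errors.

## 5 Conclusion

Under two-alternating recording errors, one score and a quota replace every doctor whom a benchmark with knowledge of the deployment distribution could replace throughout the set. In smooth single-index models with small budgets, most of the margin required by a fixed threshold comes from holding it fixed. For binary decisions under convex compact sets of environments, deployment labels do not enlarge the set of replaceable doctors.

These results concern worst cases. At a particular deployment distribution, the benchmark may do better than the quota rule. The error sets must be specified, and Theorem 3 gives consistency but no finite-sample confidence bound for $L^*$.

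## A Proofs

### A.1 Proofs for Section 2

*Proof of Lemma 1.* The masses of true and false positives add up to the positive rate, which gives the first claim and the sufficiency in the second. For necessity, let $\varphi$ dominate the doctor. If it flags less than $k_H$, raise it until it flags $k_H$; its true positives do not fall. If it flags more, scale it down to $k_H$. Its false positive mass stays at most $(1-p)\alpha$, so its true positive mass is at least $p\beta$. ∎

For a Borel set $A$, the set of types with $\nu(A)>t$ is the projection of a Borel set. It is therefore universally measurable, and (3.1) is well defined. The same holds for $\overline s$ and $\underline s$.

**Lemma 2 (Compactness and minimax).** *(i) The set $\mathcal Q(\mu)$ is convex and weakly compact. (ii) For a nonempty, convex and weakly compact set $\mathcal Q$ of environments and $c\in[0,1]$,*

$$\sup_{\varphi\text{ Lipschitz}}\ \min_{Q\in\mathcal Q}\mathbb E_Q[(Y-c)\{\varphi(X)-D\}]=\min_{Q\in\mathcal Q}\ \sup_{\varphi}\mathbb E_Q[(Y-c)\{\varphi(X)-D\}].$$

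*Proof.* (i) The admissible distributions of $(\eta,\mathcal P,K)$ form a convex set. It is closed because $K\in\mathcal P$ is a closed condition. It is tight because $\mu$ is tight and a compact family of compact sets has a compact union. For bounded continuous $g$,

$$\mathbb E_Qg(X,Y)=\mathbb E[\eta\,Kg(\cdot,1)+(1-\eta)\,Kg(\cdot,0)],$$

so $\mathcal Q(\mu)$ is a continuous affine image of this set.

(ii) The theorem of Sion (1958) permits the exchange for a function that is affine and continuous in each variable on two convex sets, one of them compact. Apply it to $\mathcal Q$ and the Lipschitz rules with the uniform norm. For fixed $Q$, these rules are dense among all rules in $L^1(Q)$. The minimum on the right is attained by lower semicontinuity. ∎

### A.2 Proofs for Section 3

*Proof of Theorem 1.* Call a set *$c$-optimal* if it minimizes $\ell_c$. Steps 1 and 2 adapt the construction of Huber and Strassen (1973) to arbitrary risks.

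*Step 1: two properties of the loss.* Let $c\le c'$, and write $\bar A=\mathcal X\setminus A$. By (2.1) and the monotonicity of $\nu$,

$$(c-\eta)_+\{\nu(A\cup A')-\nu(A)\}\le(c'-\eta)_+\{\nu(A')-\nu(A\cap A')\},$$

$$(\eta-c')_+\{\nu(\bar A\cup\bar A')-\nu(\bar A')\}\le(\eta-c)_+\{\nu(\bar A)-\nu(\bar A\cap\bar A')\}.$$

Adding and taking expectations gives

$$\ell_c(A\cup A')+\ell_{c'}(A\cap A')\le\ell_c(A)+\ell_{c'}(A'). \tag{A.1}$$

Next, suppose $\mathbb I_{A_n}\to\mathbb I_A$ pointwise and $c_n\to c$. Then $K(A_n)\to K(A)$ for each $K$, so $\nu(A)\le\liminf\nu(A_n)$, and likewise for complements. Both $\ell_c(A)$ and $\ell^*(c)$ are 1-Lipschitz in $c$. Fatou's lemma gives

$$\ell_c(A)-\ell^*(c)\le\liminf_n\{\ell_{c_n}(A_n)-\ell^*(c_n)\}. \tag{A.2}$$

*Step 2: the score.* Fix $c$ and choose $A_n$ with $\ell_c(A_n)-\ell^*(c)\le2^{-n}$. By (A.1) with $c'=c$, the excess loss of a finite union is at most the sum of the excess losses. By (A.2), the excess loss of $\bigcup_{j\ge n}A_j$ is at most $2^{1-n}$, and $\limsup A_n$ is $c$-optimal.

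Choose a $q$-optimal set $A_q$ for each rational $q\in[0,1]$. If $q\le q'$, (A.1) shows that the union of a $q$-optimal set and a $q'$-optimal set is $q$-optimal. By (A.2), $A'_q=\bigcup_{q'\ge q}A_{q'}$ is therefore $q$-optimal. Define

$$s(x)=\sup\{q:x\in A_q\},\qquad\sup\emptyset=0.$$

For $c<1$, the sets $A'_q$ increase to $\{s>c\}$ as $q\downarrow c$. For $c>0$, the sets $\{s>c'\}$ decrease to $\{s\ge c\}$ as $c'\uparrow c$. Both limits are $c$-optimal by (A.2). The remaining cases hold because $\ell_1(\emptyset)=\ell_0(\mathcal X)=0$.

*Step 3: the guarantee.* For every $Q\in\mathcal Q(\mu)$ and Borel $A$,

$$\mathbb E_Q[(Y-c)\mathbb I_A(X)]=\mathbb E(\eta-c)_+-\mathbb E[(c-\eta)_+K(A)+(\eta-c)_+K(\bar A)]\ge\mathbb E(\eta-c)_+-\ell_c(A).$$

For a robust score, $\varphi=\mathbb I(s>c)+\theta\,\mathbb I(s=c)$ is a mixture of the indicators of two $c$-optimal sets. Hence

$$\mathbb E_Q[(Y-c)\varphi(X)]\ge V(c)\qquad\text{for all }Q\in\mathcal Q(\mu)\text{ and }c,\theta\in[0,1]. \tag{A.3}$$

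With the values of $c$ and $\theta$ that fill the quota under $Q$, this gives

$$\mathbb E_Q[Y\varphi_Q^{s,k}(X)]\ge\min_{c\in[0,1]}\{ck+V(c)\}. \tag{A.4}$$

*Step 4: the benchmark can guarantee no more.* Fix $c$ and a Lipschitz rule $\varphi$. Choose $K\in\mathcal P$ to minimize $K\varphi$ if $\eta>c$ and to maximize it otherwise. The choice can be made measurably, since $K\varphi$ is continuous and $\mathcal P$ is compact (Aliprantis and Border, 2006, Theorem 18.19). For the resulting $Q$,

$$\begin{aligned}\mathbb E_Q[(Y-c)\varphi(X)]&=\mathbb E(\eta-c)_+-\mathbb E\Big[(c-\eta)_+\max_{K\in\mathcal P}K\varphi+(\eta-c)_+\max_{K\in\mathcal P}K(1-\varphi)\Big]\\&=\mathbb E(\eta-c)_+-\int_0^1\ell_c(\{\varphi>t\})\,dt\ \le\ V(c).\end{aligned}$$

The second equality uses (2.1) and the fact that $\nu(\varphi<t)=\nu(\varphi\le t)$ for almost every $t$. By Lemma 2 with $D=0$, there is $Q_c\in\mathcal Q(\mu)$ such that $\mathbb E_{Q_c}[(Y-c)\varphi(X)]\le V(c)$ for every rule. Thus $L_{Q_c}(k)\le ck+V(c)$.

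Take the minimizing $c$. Since $\mathbb E_Q[Y\varphi_Q^{s,k}(X)]\le L_Q(k)$ for all $Q$, this bound and (A.4) prove (3.2). ∎

Lemma 2, (A.3) and Step 4 also give

$$V(c)=\sup_{\varphi\text{ Lipschitz}}\ \min_{Q\in\mathcal Q(\mu)}\mathbb E_Q[(Y-c)\varphi(X)]. \tag{A.5}$$

In particular, $V$ is 1-Lipschitz.

*Proof of Corollary 1.* Lemma 1 shows that (i) implies (ii). With (3.2), it shows that (ii) implies (iii). Clearly (iii) implies (i). ∎

*Proof of Theorem 2.* Suppose that every model of the stated form has a score satisfying the first equality in (3.2) for all $k$. We derive (2.1). For $\varphi\in[0,1]^{\mathcal X}$ and $R\in\mathbb R^{\mathcal X}$, put

$$\sigma(\varphi)=\max_{K\in\mathcal P}K\varphi,\qquad\sigma^*(R)=\max_\varphi\{R^\top\varphi-\sigma(\varphi)\}.$$

The convex function $\sigma^*$ is differentiable almost everywhere. At such a point, which we call generic, the maximizer $\varphi_R$ is unique.

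*Step 1: if $R^1<R^2$ in every coordinate and both are generic, then $\varphi_{R^1}\le\varphi_{R^2}$ and both are indicators.* Let $r=R^2-R^1$. Choose $t_1>0$ so large that $r'=t_1r-R^1\ge0$. Put $t_2=t_1+1$ and $c_j=1/(1+t_j)$, so that $t_jr-r'=R^j$ and $c_1>c_2$.

We use unnormalized masses, since rescaling changes nothing. One type has mass $1$, risk $0$ and error set $\mathcal P$. At each $x\in\mathcal X$, place a sick type of mass $r_x$ and a healthy type of mass $r'_x$. Let $m$ be the total mass so far. At each of two new records $e_1,e_2$, place a type of mass $3m$, with risk $c_j$ at $e_j$. Then

$$\min_Q\mathbb E_Q[(Y-c_j)\varphi(X)]=c_j\{(R^j)^\top\varphi|_{\mathcal X}-\sigma(\varphi|_{\mathcal X})\}+3m\sum_{i=1}^2(c_i-c_j)\varphi(e_i). \tag{A.6}$$

Let $V_j$ be the maximum of (A.6). Every maximizer equals $\varphi_{R^j}$ on $\mathcal X$. It has $\varphi(e_2)=0$ if $j=1$ and $\varphi(e_1)=1$ if $j=2$, while $\varphi(e_j)$ is free. Under any $Q$, we can adjust $\varphi(e_j)$ to reach any flagged mass in $I_1=[m,3m]$ if $j=1$, or in $I_2=[4m,6m]$ if $j=2$. Therefore $L^*(k)\ge c_jk+V_j$ for $k\in I_j$.

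The rules $\mathbb I(s>c)+\theta\,\mathbb I(s=c)$ of the assumed score form a continuous increasing path from $0$ to $1$, which fills one class of tied records at a time. Along it, $y=3m\{\varphi(e_1)+\varphi(e_2)\}$ rises from $0$ to $6m$.

If $y\in[m,2m]$, then under every $Q$ the rule $\varphi$ is the quota rule for some $k\in I_1$. Hence $\mathbb E_Q[(Y-c_1)\varphi(X)]\ge L^*(k)-c_1k\ge V_1$ for every $Q$, and $\varphi|_{\mathcal X}=\varphi_{R^1}$. Since $\varphi|_{\mathcal X}$ is constant on this stretch, any class being filled there contains no record of $\mathcal X$. Thus $\varphi_{R^1}$ is an indicator. The later stretch $y\in[4m,5m]$ gives the same conclusion for $\varphi_{R^2}$, and the order along the path gives $\varphi_{R^1}\le\varphi_{R^2}$.

*Step 2: the first condition in (2.1).* If it fails, there are a set $A$ and distinct $x,x'\notin A$ with

$$g=\nu(A)+\nu(A\cup\{x,x'\})-\nu(A\cup\{x\})-\nu(A\cup\{x'\})>0.$$

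Let $R^1$ equal $2$ on $A$ and $-2$ outside $A\cup\{x,x'\}$, and set

$$R^1_x=\nu(A\cup\{x\})-\nu(A)+g/4,\qquad R^1_{x'}=\nu(A\cup\{x'\})-\nu(A).$$

Obtain $R^2$ by adding $g/2$ to the coordinate $x'$. Among indicators, the unique maximizer is that of $A\cup\{x\}$ for $R^1$ and that of $A\cup\{x'\}$ for $R^2$. This remains true after a small perturbation that makes both vectors generic and $R^1<R^2$. It contradicts Step 1.

*Step 3: the second condition.* By Step 1 and continuity, $\sigma^*(R)=\max_A\{R^\top\mathbb I_A-\nu(A)\}$ for every $R$. Let $\widehat\nu(\varphi)=\int_0^1\nu(\varphi>t)\,dt$. Since $R^\top\varphi-\widehat\nu(\varphi)$ is an average over level sets, $\widehat\nu$ also has conjugate $\sigma^*$. The first condition in (2.1) implies that $\widehat\nu$ is convex (Lovász, 1983). Continuous convex functions on the cube with the same conjugate are equal, so $\sigma=\widehat\nu$. ∎

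*Proof of Proposition 1.* For any score and any $c$ that is not an atom of $\underline s$,

$$\ell_c(\{s>c\})=\mathbb E[(c-\eta)_+\mathbb I(\overline s>c)+(\eta-c)_+\mathbb I(\underline s<c)].$$

Integration shows that (3.3) equals $2\int_0^1\ell_c(\{s>c\})\,dc$. A robust score exists, so $s$ minimizes (3.3) exactly when $\{s>c\}$ is $c$-optimal for almost every $c$. By (A.2) and the limits in Step 2 of the proof of Theorem 1, this is equivalent to $s$ being robust.

Let $s$ be robust, and let $c\in(0,1)$ be a point of differentiability of $\ell^*$ that is not an atom of $\eta$ or $\underline s$. The function $c'\maps\ell_{c'}(\{s>c\})-\ell^*(c')$ is minimized at $c$. Hence

$$\frac{d\ell^*}{dc}=\mathbb P(\eta<c<\overline s)-\mathbb P(\underline s<c<\eta)=\mathbb P(s^+>c)+\mathbb P(s^->c)-2\,\mathbb P(\eta>c).$$

Integrating from $c$ to $1$ and using $\ell^*(1)=0$ gives (3.4).

Finally, every score gives a feasible point of (3.5) with objective equal to (3.3). Conversely, the solution of (3.5) lies in $[0,1]$, because truncation preserves the constraints and does not raise the objective. The stated score satisfies $s_i^-\le s\le s_i^+$ on $B_i$, so its value of (3.3) is at most the minimum of (3.5). ∎

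*Proof of Theorem 3.* Let $P(C,y)$ and $\widehat P(C,y)$ be the true and sample frequencies of cube $C$ and label $y$. Let $\bar\eta$ be the conditional mean of $\eta(X^\circ)$ given the cube, and put

$$e_n=\mathbb E|\eta-\bar\eta|+\sum_{C,y}|\widehat P(C,y)-P(C,y)|.$$

The first term tends to zero, by approximating $\eta$ in $L^1$ by uniformly continuous functions. In the second, the cubes meeting a fixed ball contribute $O\{(n\delta_n^d)^{-1/2}\}$ in expectation, by the Cauchy–Schwarz inequality. The other cubes contribute at most twice the probability outside the ball. Thus $e_n\to_p0$.

Given $Q\in\mathcal Q^{\rm pt}_\rho$, let $K_C$ be the distribution of $X$ given $X^\circ\in C$. It is admissible for the type $C$ of the estimated model, so these distributions define a plausible $\widehat Q$ for that model. Replacing $\eta$ by $\bar\eta$ and then $P$ by $\widehat P$ shows that, for all rules and all $c\in[0,1]$,

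$$|\mathbb E_Q[(Y-c)\varphi(X)]-\mathbb E_{\widehat Q}[(Y-c)\varphi(X)]|\le e_n .$$

By (A.3) for the estimated model, with value $\widehat V$, the quota rule under $Q$ has true positive mass at least $\min_c\{ck+\widehat V(c)\}-e_n$.

Fix $c$ and a Lipschitz rule $\varphi$. Its worst-case payoff in a pointwise model is

$$\mathbb E\Big[(\eta-c)_+\min_B\varphi-(c-\eta)_+\max_B\varphi\Big].$$

The integrand is positively homogeneous and 1-Lipschitz in $\eta-c$. Its expectations in the true and estimated models therefore differ by at most $e_n+\mathrm{Lip}(\varphi)\sqrt d\,\delta_n$. By (A.5), $\{V(c)-\widehat V(c)\}_+\to_p0$. Both functions are 1-Lipschitz, so this holds uniformly in $c$.

The supremum in the theorem is thus at most $o_p(1)$. It is nonnegative by the definition of $L^*$. ∎

*Proof of Theorem 4.* Write $\eta^\circ=\eta(X^\circ)$.

*Step 1: upper bounds.* Suppose that the quota is filled at cutoff $c'$. Define

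$$G(c')=c'k+\mathbb E(\eta^\circ-c')_+-L_0(k)\ge0,\qquad R(c')=\mathbb E\big[|\eta^\circ-c'|\,\mathbb I\{c'\text{ lies between }\eta^\circ\text{ and }\eta(X)\}\big],$$

with endpoints included. By (2.2), $\mathbb E_Q[(Y-c')\varphi_Q^{\eta,k}(X)]\ge\mathbb E(\eta^\circ-c')_+-R(c')$. Therefore

$$L_0(k)-\mathbb E_Q[Y\varphi_Q^{\eta,k}(X)]\le R(c')-G(c'). \tag{A.7}$$

On the event in $R$, we have $|\eta^\circ-c'|\le\Lambda\|X-X^\circ\|$. Thus $R\le\Lambda\varepsilon$ under the average budget. Under the pointwise budget, $R\le M\int_{-\Lambda\rho}^{\Lambda\rho}|t|\,dt=M\Lambda^2\rho^2$. This proves (i).

Under Assumption 1, $c'=F(a)$ for some finite $a$, and the event in $R$ implies $|Z-a|\le\|X-X^\circ\|$. Under the two budgets, respectively,

$$R(c')\le\varepsilon\sup_{v\in\mathbb R}\int_0^1F'(a+tv)\,dt,\qquad R(c')\le\rho^2\sup_{|z-a|\le\rho}h(z)\sup_{|z-a|\le\rho}F'(z).$$

The coefficient of $\varepsilon$ is bounded, and it is continuous in $a$ because $F'$ is uniformly continuous. Both bounds vanish uniformly with the budget. The convex function $G$ has its only zero at $c=F(b)$, so the right side of (A.7) is eventually negative for $a$ outside any neighborhood of $b$. Shrinking that neighborhood gives the upper bounds on $\Gamma^{\rm quota}$ in (ii).

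*Step 2: lower bounds.* We have $\Gamma^*\le\Gamma^{\rm quota}$ and $L_0(k)=ck+\mathbb E(\eta^\circ-c)_+$. For every plausible $Q$, it follows that

$$\Gamma^*\ge\mathbb E(\eta^\circ-c)_+-\sup_\varphi\mathbb E_Q[(Y-c)\varphi(X)]. \tag{A.8}$$

For the average budget, fix $z_0>b$ and $0<\delta<z_0-b$. Let $U$ be a ball of radius $\delta$ whose center has index $z_0$. With probability $\theta$, translate each record in $U$ by $-(z_0-b+2\delta)w$. Choose $\theta$ so that $\theta\,\mathbb P(X^\circ\in U)(z_0-b+2\delta)=\varepsilon$.

On the image of $U$, the function $(\eta-c)f$ is negative and bounded away from zero. For small $\varepsilon$, it remains negative after the moved cases are added. The right side of (A.8) is then

$$\theta\int_U(\eta-c)f\ \ge\ \varepsilon\,\frac{F(z_0-\delta)-c}{z_0-b+2\delta}.$$

The case $z_0<b$ is symmetric. Let $\delta\downarrow0$ and take the supremum over $z_0$.

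For the pointwise budget, write $x=(z,x_\perp)$. On the line with coordinate $x_\perp$, let $\omega$ have density $|F(z)-c|f(z,x_\perp)$. Let $m(x_\perp)$ be the least $\omega$-mass of a closed interval of length $2\rho$ containing $b$. For $0<t<m(x_\perp)$, define $z_-(t)<b<z_+(t)$ by

$$\omega([b,z_+(t)])=t,\qquad\omega([z_-(t),b])=m(x_\perp)-t.$$

The interval between these two points has mass $m(x_\perp)$. Its length is at most $2\rho$, since otherwise it would contain an admissible interval of smaller mass. Record both points at their midpoint, and leave all other records unchanged.

On each side of $b$, the parameter $t$ is uniformly distributed under $\omega$. The contributions of the moved cases to $\mathbb E[(\eta^\circ-c)\varphi(X)]$ therefore cancel for every $\varphi$. The right side of (A.8) is at least $\int m(x_\perp)\,dx_\perp$. By continuity,

$$\frac{m(x_\perp)}{\rho^2}\to F'(b)f(b,x_\perp)\min_{0\le v\le2}\frac{v^2+(2-v)^2}{2}=F'(b)f(b,x_\perp).$$

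Fatou's lemma gives $\liminf\Gamma^*/\rho^2\ge h(b)F'(b)$.

*Step 3: fixed thresholds.* Let $\kappa=\sqrt{2h(b)\varepsilon}$ or $\kappa=h(b)\rho$, according to the budget. As $a\to b$ and the budget vanishes, the worst case raises the false positive mass by $(1-c)\kappa\{1+o(1)\}$. It lowers the true positive mass by $c\kappa\{1+o(1)\}$.

For the pointwise budget, this follows by moving every record a distance $\rho$ along $w$ or $-w$. For the average budget, moving the strip next to the threshold attains these amounts. To see that nothing does better, fix $\delta>0$. A mass of at most $\varepsilon/\delta$ can cross from farther than $\delta$. A mass of at most $\sqrt{2\bar h\varepsilon}$ can cross from within $\delta$ on one side, where $\bar h$ bounds $h$ there. The risks of these cases approach $c$ as $\delta\downarrow0$.

The maximum defining $\Gamma^{\rm fix}$ is $O(\kappa)$ at $a=b$. It is bounded away from zero outside any neighborhood of $b$, so we may assume $a\to b$. With $v=\mathbb P(Z>a)-k$, it equals

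$$\max\{c(\kappa-v),\ (1-c)(\kappa+v)\}+o(\kappa+|v|).$$

The leading term is minimized at $v=(2c-1)\kappa$, where it equals $2c(1-c)\kappa$. ∎

### A.3 Proofs for Section 4

*Proof of Theorem 5.* (i) A rule that dominates the doctor under $Q$ satisfies $\mathbb E_Q[(Y-c)\{\varphi(X)-D\}]\ge0$ for every $c\in[0,1]$. By Lemma 2, for each $c$ there is a rule $\varphi_c$ with

$$\mathbb E_Q[(Y-c)\{\varphi_c(X)-D\}]\ge-T^{-1/2}\qquad\text{for all }Q\in\mathcal Q. \tag{A.9}$$

Start at $c_1=1/2$. In period $t$, flag with probability $\varphi_{c_t}(X_t)$. Independently, consult the doctor with probability $m/T$, and let $\xi_t$ indicate a consultation. Put

$$g_t=\frac Tm\,\xi_t(A_t-D_t),\qquad\lambda=\frac{\sqrt m}{2T},$$

and let $c_{t+1}$ be the projection of $c_t+\lambda g_t$ onto $[0,1]$. Only finitely many cutoffs can occur, so the procedure is measurable.

We have $T\Delta_T=\max_{c\in\{0,1\}}\sum_t(c-Y_t)(A_t-D_t)$. For each such $c$, the sum equals

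$$\sum_t(c_t-Y_t)(A_t-D_t)+\sum_t(c-c_t)g_t+\sum_t(c-c_t)(A_t-D_t-g_t). \tag{A.10}$$

A variable with mean zero and variance $v$ has expected positive part at most $\sqrt v/2$. By (A.9), the first sum in (A.10) is at most $\sqrt T$ plus a martingale with variance at most $T$. Its expected positive part is therefore at most $3\sqrt T/2$.

For the second sum, add the inequalities $(c_{t+1}-c)^2\le(c_t+\lambda g_t-c)^2$ over $t$. For both values of $c$, this bounds the sum by $1/(8\lambda)+(\lambda/2)\sum_tg_t^2$. The expectation of this bound is at most $T/(2\sqrt m)$.

For each $c$, the third sum is a martingale with variance at most $T^2/m$. The two expected positive parts add up to at most $T/\sqrt m$. Since $m\le T$, the total is at most $3T/\sqrt m$.

If $Q(D=1)=k$ throughout $\mathcal Q$, use $g_t=A_t-k$ and $\lambda=1/(2\sqrt T)$. Then $A_t-D_t-g_t=k-D_t$ has conditional mean zero, and the same bounds hold with $m=T$.

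(ii) Choose $Q$ under which no rule dominates the doctor. The rules form a weak-star compact subset of $L^\infty(Q)$, so

$$\delta=\min_\varphi\max\{\mathbb E_Q[Y(D-\varphi(X))],\ \mathbb E_Q[(1-Y)(\varphi(X)-D)]\}>0.$$

With independent cases, $A_t$ is independent of $(Y_t,D_t)$ given $X_t$. The expectations of the two averages in $\Delta_T$ are thus the excess errors of the rule $T^{-1}\sum_t\mathbb P(A_t=1\mid X_t=\cdot)$. Hence $\mathbb E\Delta_T\ge\delta$.

(iii) Let $X$ be constant. Let $Y\sim\mathrm{Bernoulli}(1/2)$ and $D\sim\mathrm{Bernoulli}(k)$ be independent, with $k\in[1/4,3/4]$. This set is convex and compact, and the constant rule $k$ dominates the doctor. With bars denoting averages over $t$,

$$\Delta_T=\tfrac12|\bar A-\bar D|-\tfrac1T\sum_t(Y_t-\tfrac12)(A_t-D_t).$$

The last term has mean zero.

Take $k_\pm=1/2\pm\delta$ with $\delta=1/(8\sqrt m)$. By the chain rule, the Kullback–Leibler divergence between the two distributions of the procedure's observations is at most $4m\delta^2/(1/4-\delta^2)<1/2$. Pinsker's inequality bounds their total variation distance by $1/2$. Thus

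$$\mathbb E_+|\bar A-k_+|+\mathbb E_-|\bar A-k_-|\ge\delta.$$

Since $\mathbb E_\pm|\bar D-k_\pm|\le1/(2\sqrt T)$, one of the two environments has $\mathbb E\Delta_T\ge\delta/4-1/(4\sqrt T)$. ∎

*Proof of Theorem 6.* When $A$ and $D$ have the same distribution, centering $u$ does not change $\mathbb Eu(A,Y)-\mathbb Eu(D,Y)$. We may therefore replace $\mathcal U$ by the closed convex cone $\mathcal K$ generated by the centered matrices.

*Sufficiency.* Suppose that $\mathcal K$ is generated by one matrix $u$, and fix a distribution of $(X,D)$. The environments with this distribution form a convex compact set. So do the rules with the required action frequencies. The gain $\mathbb Eu(A,Y)-\mathbb Eu(D,Y)$ is affine in each argument, and every environment admits a rule with nonnegative gain. By the minimax theorem, one rule has nonnegative gain in all of them.

*Necessity.* Suppose that $\mathcal K$ is not generated by one matrix. Take $\mathcal X=\mathcal A$, and let $X$ and $D$ be independent and uniform. For centered matrices $e$ and $d$ in a bounded set, define $Q_{e,d}$ by

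$$Q_{e,d}(Y=y\mid X=x,D=a)=|\mathcal Y|^{-1}+\tau\{e(x,y)+d(a,y)\},$$

where $\tau>0$ is small. These environments share the distribution of $(X,D)$.

A rule with uniform action frequencies is a doubly stochastic matrix $\varphi(a\mid x)$. Write $(\varphi e)(a,y)=\sum_x\varphi(a\mid x)e(x,y)$. The rule dominates the doctor under $Q_{e,d}$ exactly when

$$\langle u,\varphi e\rangle\ge\langle u,d\rangle\qquad\text{for all }u\in\mathcal K,$$

where the inner product is the Euclidean one. Put $H_u(e)=\max_\varphi\langle u,\varphi e\rangle$.

*Case 1: for some $e$, no rule attains $H_u(e)$ for all $u\in\mathcal K$.* Take the set $\{Q_{e,\varphi e}:\varphi\text{ doubly stochastic}\}$. It is convex and compact, and $\varphi$ dominates the doctor under $Q_{e,\varphi e}$. A rule that dominates throughout the set would attain every $H_u(e)$, which is impossible.

*Case 2: for every $e$, some rule $\varphi_e$ attains $H_u(e)$ for all $u\in\mathcal K$.* The cone contains no line. Indeed, if $\pm u\in\mathcal K$, then $\langle u,\varphi u\rangle$ is constant in $\varphi$. It equals $\|u\|^2$ at the identity and $0$ at the uniform matrix, so $u=0$.

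Hence $\mathcal K$ spans a space of dimension at least two. Within that space, its dual cone has nonempty interior and contains no line. An interior point of the dual cone thus lies on a segment with endpoints $n_1,n_2$ on its boundary. Consequently, there are $\kappa>0$ and nonzero $u_1,u_2\in\mathcal K$ such that

$$\langle u_i,n_i\rangle=0,\qquad\langle u,n_i\rangle\ge0,\qquad\langle u,n_1+n_2\rangle\ge\kappa\|u\|\quad\text{for all }u\in\mathcal K.$$

Write $u_i(a)$ for row $a$ of $u_i$. Neither matrix has all its rows equal, because both are centered and nonzero. Swapping two unequal rows of $u_2$ between positions where $u_1$ has unequal rows changes the multiset of pairs of rows. There is therefore a permutation $\pi$ for which the multisets $\{(u_1(x),u_2(\pi x))\}$ and $\{(u_1(a),u_2(a))\}$ differ.

Put $e_1(x)=u_1(x)$ and $e_2(x)=u_2(\pi x)$. For a doubly stochastic $\varphi$,

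$$\langle u_i,\varphi e_i\rangle=\|u_i\|^2-\tfrac12\sum_{x,a}\varphi(a\mid x)\|u_i(a)-e_i(x)\|^2.$$

A rule attaining both $H_{u_1}(e_1)=\|u_1\|^2$ and $H_{u_2}(e_2)=\|u_2\|^2$ would make the two multisets equal. No such rule exists.

Set $d_i=\varphi_{e_i}e_i-Cn_i$, with $C=2\|e_1-e_2\|/\kappa$. For $\theta\in[0,1]$, let $e_\theta=(1-\theta)e_1+\theta e_2$ and $d_\theta=(1-\theta)d_1+\theta d_2$. The function $H_u$ is Lipschitz with constant $\|u\|$. For every $u\in\mathcal K$, it follows that

$$\begin{aligned}\langle u,d_\theta\rangle&=(1-\theta)H_u(e_1)+\theta H_u(e_2)-C\langle u,(1-\theta)n_1+\theta n_2\rangle\\&\le H_u(e_\theta)+\theta(1-\theta)\|u\|\{2\|e_1-e_2\|-C\kappa\}=H_u(e_\theta).\end{aligned}$$

Thus $\varphi_{e_\theta}$ dominates the doctor under $Q_{e_\theta,d_\theta}$, and these environments form a segment. A rule that dominates at both endpoints would satisfy $\langle u_i,\varphi e_i\rangle\ge\langle u_i,d_i\rangle=H_{u_i}(e_i)$ for $i=1,2$. We have shown that this is impossible. ∎
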